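# Equitable Load Facility Location with General Bounds and No Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *equitable load* (**EL**) facility location, an open facility $i$ must serve at least $L_i$ and at most $U_i$ clients. Either bound alone admits a constant factor approximation. With both bounds, the known constant factor algorithms violate at least one of them and need the bounds to be uniform or otherwise restricted across facilities. We give a constant factor approximation that **violates neither bound** and allows both to depend on the facility. The only assumption is that $U_i\ge(1+\epsilon)L_i$ for every $i$, where $\epsilon>0$ is any constant. The algorithm is deterministic and modular. It builds two instances of capacitated facility location, solves them independently with a black box, and combines the answers. For completely arbitrary bounds, it follows that either side can be respected exactly while the other is violated by a factor of only $1+\epsilon$.

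## 1 Introduction

A facility needs enough clients to be worth running, and it cannot serve too many. Both thresholds depend on the facility. The smallest viable enrollment of a city school may exceed the capacity of a village school.

The paper *EL-Clustering: Clustering with Equitable Load Constraints* (Anonymous) combines a solution that meets the lower bounds with one that meets the upper bounds. The result exceeds the capacities by a further additive $U$, or by $\epsilon U$ when $2L\le U$. Its main theorem extends to non-uniform bounds if $\max_iL_i\le\min_iU_i$. That paper asks whether the additional violation can be removed and whether general bounds can be handled.

We answer both questions at once for the facility location objective, whenever each interval $[L_i,U_i]$ has some constant relative width. To our knowledge, no constant factor approximation without violation has been published even for uniform bounds with $2L\le U$. The result does not cover intervals of vanishing width. For the $k$-median objective, it keeps all loads exact but opens $O(k)$ facilities.

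**Organization of the Paper.** Section 2 defines the problem and Section 3 states the results. Section 4 reviews related work and Section 5 explains the approach. Section 6 contains the algorithm and its proof. Section 7 lists open questions.

## 2 Notation, Problem Statement, and Background

We are given $n$ clients $\mathcal C$ and a set of facilities $\mathcal F$ in a metric $c$. Points may coincide. Facility $i$ has an opening cost $f_i\ge0$ and integer bounds $0\le L_i\le U_i$, and it can be opened at most once.

> **EL Facility Location**
>
> **Input:** Instance $I=(c,\mathcal C,\mathcal F,f,L,U)$.
>
> **Optimization:** Minimize $\sum_{i\in\mathcal F'}f_i+\sum_{j\in\mathcal C}c(j,\sigma(j))$ over $\mathcal F'\subseteq\mathcal F$ and $\sigma:\mathcal C\to\mathcal F'$, subject to $L_i\le|\sigma^{-1}(i)|\le U_i$ for all $i\in\mathcal F'$.

We assume that $I$ is feasible and write $OPT$ for its optimal cost. For $T\subseteq\mathcal F$, the quantities $f(T)$, $L(T)$ and $U(T)$ are sums over $T$. The closed ball of radius $x$ around $v$ is $B(v,x)$, and it contains $n(v,x)$ clients. By integrality of minimum cost flow, it suffices to find a fractional assignment to an integral set of open facilities.

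CAPACITATED FACILITY LOCATION (**CFL**) is the case $L\equiv0$. Our only black box is the following.

**Theorem 2.1** (Bansal et al., 2012). *Metric CFL with unit demands and arbitrary capacities and opening costs has a deterministic polynomial time $O(1)$-approximation that respects all capacities.*

## 3 Our Results

**Theorem 3.1.** *Let $0<\epsilon\le1$ and suppose $U_i\ge(1+\epsilon)L_i$ for all $i$. A solution to EL Facility Location that satisfies every lower and upper bound and costs at most $\gamma_\epsilon\cdot OPT$ can be computed deterministically in time polynomial in the input size and $1/\epsilon$. Here $\gamma_\epsilon=2^{O(\epsilon^{-2}\log^2(2/\epsilon))}$.*

No relation between the bounds of different facilities is assumed. From now on, $O_\epsilon(\cdot)$ hides factors of the form $2^{O(\epsilon^{-2}\log^2(2/\epsilon))}$. Widening every interval on one side gives the following.

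**Corollary 3.2.** *For arbitrary $L_i\le U_i$, one can compute a solution of cost $O_\epsilon(OPT)$ with all loads in $[L_i,\lceil(1+\epsilon)U_i\rceil]$. One can also compute such a solution with all loads in $[\lfloor L_i/(1+\epsilon)\rfloor,U_i]$.*

**Corollary 3.3.** *Under the assumption of Theorem 3.1, let $OPT_k$ be the optimal cost with at most $k$ facilities. One can compute a solution that satisfies all load bounds, costs at most $3\gamma_\epsilon OPT_k$, and opens at most $3\gamma_\epsilon k$ facilities.*

For Corollary 3.3, guess $\lambda\in[OPT_k/k,\,2OPT_k/k]$ and add it to every opening cost. If $OPT_k=0$, use a sufficiently small positive $\lambda$.

## 4 Additional Related Work

Friggstad et al. (2016) gave a constant factor approximation for general lower bounds and a uniform upper bound, violating both. For uniform bounds, Gupta et al. (2021) respect the lower bound and violate the upper bound by a factor of $5/2$. The combination framework of Gupta et al. (2022) and Anonymous turns a violation of $\beta$ into $\beta+1$. For $k$-center, constant factors are known with uniform lower bounds (Ding et al., 2017; Rösner & Schmidt, 2018). For capacitated $k$-median, the known constant factors exceed either the capacities or $k$ by $1+\epsilon$ (Demirci & Li, 2016; Dai & Li, 2026).

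With lower bounds alone, Svitkina (2010) and Ahmadian & Swamy (2012) treated the uniform case, and Li (2019) the general case. We use their idea of reducing lower bounds to CFL by viewing a decrease in a requirement as a supply. Following Li, we sell these supplies in increments of geometrically growing price.

Charging a facility for the distance to nearby clients goes back to Guha et al. (2000) and Karger & Minkoff (2000). We also use the linking argument of Mendelsohn & Dulmage (1958), and pairwise shifts in the style of pipage rounding (Ageev & Sviridenko, 2004).

## 5 High Level Idea of Our Algorithm

Take two towns at distance $1$, each with $N$ clients. Each town has two free facilities, with intervals $[N/4,N-1]$ and $[N+1,2N+2]$. Dropping either bound gives an optimum of $0$, whereas $OPT=1$. So the solutions of these two relaxations cannot pay for an exact solution, and we need better one-sided problems.

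The example also suggests a remedy. A town with both facilities available can *either* take a client *or* give one up. An open facility with a wide interval can always do at least one of these two things. Hence a load lying in a short gap between two feasible choices can be repaired, provided that enough other clients are nearby (Lemma 6.8). In particular, a lower bound can be ignored at a price that depends on how crowded the surroundings are.

That price is too high only at isolated concentrations of clients, which we call *cores*. We define cores at every budget, and they form a forest. At each core we record two choices of facilities, one with large total capacity and one with small total lower bound. We choose them so that every load between these two extremes is repairable.

Moving up the forest buys more capacity and a smaller requirement. Since budgets grow geometrically, the increments can be sold as independent facilities. This gives one CFL instance for the upper bounds and one for the lower bounds. We buy the union of their solutions and repair the gaps.

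## 6 Our Algorithm for EL Facility Location

We may assume that $1/\epsilon$ is an integer, $L_i\le n$ and $U_i\le2n$. We may also assume $OPT>0$, since a solution of cost zero is found by a knapsack dynamic program at each location. Set
$$\delta=\epsilon/8,\qquad\Lambda=5000/\delta,\qquad\eta=1/(2\Lambda),\qquad\Gamma=\eta^{-t_0},$$
where the integer $t_0=O(\Lambda^2\log(1/\delta))$ is fixed in Lemma 6.3.

For a facility $i$, define:

- $\alpha_i$, the total distance from $i$ to its $L_i$ nearest clients;
- $\rho_i$, the least radius with $n(i,\rho_i)\ge2L_i/\delta$, possibly infinite;
- $\beta_i=L_i\rho_i$.

To *waive* $i$ is to set its lower bound to zero and raise its opening cost to $f_i+\beta_i$.

Let $b_{\min}$ be the smallest positive distance or opening cost, divided by $|\mathcal F|$. The *budgets* are the numbers $b_{\min}\eta^{-t}$ for $t=0,1,\dots$. They end at the first value $b_{\max}$ with $\eta b_{\max}/\Gamma\ge3(f(\mathcal F)+n\Delta)$, where $\Delta$ is the diameter. Facility $i$ is *alive* at budget $b$ if $\alpha_i\le b<\beta_i/5$.

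### 6.1 Constructing the forest of cores

Fix a client $v$ and a number $b>0$, and list the clients by distance from $v$. The clients in the longest prefix of total distance at most $b$ are *local*. Let $M=M(v,b)$ be their number and put $r=b/M$. Let $R=R(v,b)$ be the distance of the next client, or $\infty$ if there is none.

Every client closer than $R$ is local, and at least $M/2$ clients lie in $B(v,2r)$. Consequently
$$L_i\le\delta M/4\quad\Longrightarrow\quad\beta_i\le L_i\,(c(i,v)+2r).\tag{1}$$

For a budget $b$, call $(v,b)$ *concentrated* if $R(v,\eta b)\ge\Lambda r$. In that case $R\ge\Lambda r$, and the clients closer than $\Lambda r$ to $v$ have total distance at most $\eta b$. Let $F(v,b)$ be the set of facilities in $B(v,R/2)$ that are alive at $b$.

**Lemma 6.1.** *If $(v,b)$ is concentrated, every $i\in F(v,b)$ satisfies $\delta M/4<L_i\le2M$ and $c(i,v)\le16r/\delta\le R/100$.*

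*Proof.* Put $D=c(i,v)$. At least half of the $L_i$ clients nearest to $i$ are within $2b/L_i$ of it. If $L_iD>4b$, these clients are local and farther than $D/2$ from $v$, so their total distance exceeds $b$. Hence $L_iD\le4b$.

If $L_i\le\delta M/4$, then (1) gives $\beta_i\le5b$, so $i$ is not alive. Thus $L_i>\delta M/4$ and $D\le16r/\delta$. Finally, at most $2b/R\le M$ of the $L_i$ nearest clients are not local. □

For each budget $b$, scan the concentrated pairs with $F(v,b)\neq\emptyset$ in order of decreasing $R$. Keep a pair if its set is disjoint from the sets already kept. The kept pairs are the **cores**.

A core $K=(o,b)$ has parameters $M,R,r$, facility set $F(K)=F(o,b)$, and *zone* $Z(K)=B(o,R/10)$. Primes and subscripts indicate which core is meant. By Lemma 6.1, the set of a skipped pair is contained in the set of a core with the same budget and at least as large a value of $R$. At $b_{\max}$ we have $R=\infty$, so a single core contains all facilities that are still alive, if there are any.

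**Lemma 6.2.** *Let $K$ be a core.*

*(a) Let $K'$ be a core with $b'\le b$ and $c(o,o')\le R/4+R'/10$. Then $R'\le3R/2$ and $F(K')\subseteq B(o,R/2)$. This applies whenever $b'\le b$ and the zones meet, and in that case $c(o,o')\le R/4$. In particular, distinct cores of equal budget have disjoint zones.*

*(b) The cores of budget at most $b$ whose zones meet $Z(K)$ have total budget at most $3b$.*

*Proof.* (a) Suppose $R'>3R/2$. Then every point of $B(o,R)$ is closer than $R'$ to $o'$, so $M(o',b)\ge M$. The pair $(o',b)$ is concentrated. This is given if $b'=b$, and otherwise $R(o',\eta b)\ge R'>\Lambda b/M$. Moreover $F(K)\subseteq F(o',b)$.

So some core of budget $b$, with a larger value of $R$ than $K$, contains $F(K)$. This contradicts disjointness. Hence $R'\le3R/2$, and the other claims follow from Lemma 6.1.

(b) At most one core per budget has $o$ in its zone. These cores contribute at most $2b$.

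Any other core $K'$ in the sum has $c(o,o')>\Lambda r'/10$. Charge $2r'$ to each client $j\in B(o',2r')$, which covers $b'$. Such a client is local for $K$ and satisfies $c(j,o)\ge\Lambda r'/20$.

Suppose two cores charge $j$ and their values of $r'$ are within a factor of $2$. Then the clients charged by either are local for the other, so their values of $M'$ are within a factor of $2$. Their budgets are within a factor of $4$ and hence equal, so the cores coincide. The total charge to $j$ is therefore at most $80c(j,o)/\Lambda$. These charges sum to at most $b$. □

**Lemma 6.3.** *If $i$ is alive at $b<b_{\max}$ and $\beta_i>5\Gamma b$, then $i$ belongs to a core with budget in $(b,\Gamma b]$.*

*Proof.* If $\Gamma b\ge b_{\max}$, take the core at $b_{\max}$. Otherwise let $v$ be the client nearest to $i$, so that $c(i,v)\le b/L_i$. For $1\le t\le t_0$ put $b_t=b\eta^{-t}$, $M_t=M(v,b_t)$ and $R_t=R(v,b_t)$.

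We have $M_t\ge L_i$ because $2\alpha_i\le b_1$. We also have $M_t<4L_i/\delta$, since otherwise (1) gives $\beta_i\le5\Gamma b$. If some $(v,b_t)$ is concentrated, then $R_t\ge\Lambda b_t/M_t\ge2c(i,v)$, so $i\in F(v,b_t)$ and we are done.

Otherwise $R_t<\Lambda b_{t+1}/M_{t+1}\le2\Lambda^2b_t/M_t$ for all $t<t_0$. For $2\le t\le t_0-2$, the inequality $(M_t+1-M_{t-1})R_t>b_t-b_{t-1}\ge b_t/2$ gives
$$M_t+1\ge\Big(1+\frac1{4\Lambda^2}\Big)M_{t-1}.$$
Also $b_{t+2}=4\Lambda^2b_t\ge b_t+R_t$, so $M_{t+2}\ge M_t+1$. Thus $M_t$ grows by a factor of $1+1/(4\Lambda^2)$ every three steps. For a suitable $t_0=O(\Lambda^2\log(1/\delta))$, this contradicts $M_{t_0}<4L_i/\delta$. □

The *parent* of a core $K'$ is the core of least larger budget that shares a facility with it. By Lemma 6.2(a), the parent contains every facility of $K'$ that is still alive, so it is unique.

A core $K'$ with $b'<b_{\max}$ and no parent receives an artificial parent, its **cap**. The cap has no facilities, has budget $\Gamma b'$, and has the same $o,M,R,r$ as $K'$.

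Cores and caps are the *nodes* of a forest. Two distinct nodes are *unrelated* if neither is an ancestor of the other. The cores containing a given facility form an upward path, so unrelated nodes share no facility.

Facility $i$ *leaves at* $K$ if $i\in F(K')\setminus F(K)$ for a child $K'$ of $K$. Every facility that lies in a core and has $\beta_i<\infty$ leaves at exactly one node. For a child $K'$ of $K$, Lemma 6.3 gives
$$b\le\Gamma b',\qquad\text{and}\qquad b'<\beta_i/5\le b\quad\text{for all }i\in F(K')\setminus F(K).\tag{2}$$

**Lemma 6.4.** *Let $K$ be a node.*

*(a) Each child $K'$ has $M'\ge\delta M/8$. All centers and facilities of the subtree of $K$ lie within $48r/\delta\le R/100$ of $o$. The budgets in this subtree sum to at most $3b$.*

*(b) Pairwise unrelated cores $K_1,K_2,\dots$ in the subtree satisfy $\sum_tM_t\le2M$.*

*Proof.* It suffices to treat a core $K$.

(a) Apply Lemma 6.1 to a facility shared by $K$ and $K'$. This gives $M'\ge\delta M/8$, hence $r'\le r/2$ and $c(o,o')\le24r/\delta$. The distance bound follows by induction, and the budget bound follows from Lemma 6.2(b).

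(b) We show that the zones are disjoint. Suppose $Z(K_1)$ meets $Z(K_2)$ and $b_1\le b_2$, so that $c(o_1,o_2)\le R_2/4$. Let $A$ be the highest core on the upward path from $K_1$ with budget at most $b_2$. Since $K_2$ is a proper descendant of $K$, the parent of $A$ is a core.

By (a), $c(o_A,o_1)\le R_A/100$. Lemma 6.2(a) then puts $F(A)$ inside $B(o_2,R_2/2)$. A facility shared by $A$ and its parent is alive at $b_2$, so it belongs to $F(K_2)$. Thus $K_2$ is an ancestor of $K_1$, a contradiction.

The balls $B(o_t,2r_t)$ are therefore disjoint. Each contains at least $M_t/2$ clients, all local for $K$. □

**Observation 6.5.** *Suppose some clients are assigned to points of $B(o,R/2)$ at total cost $x$. Their total distance to $o$ is at most $b+2x$. They can be reassigned to arbitrary points of $B(o,48r/\delta)$ at cost $O((b+x)/\delta)$.*

Indeed, there are only $M$ local clients, and every other client $j$ already pays at least $c(j,o)/2\ge r$.

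### 6.2 Constructing the instances $I_U$ and $I_L$

For a core $K$, put $m=M(o,3\eta b)$ and $w=\delta b/(10R)$, with $w=0$ if $R=\infty$. For finite $R$ we have $(M+1-m)R>(1-3\eta)b$, and so
$$n(o,R)\ge m+w/\delta.\tag{3}$$

A *helper vector* for $K$ gives integer loads $0\le h_i\le U_i$ to the facilities in $Z(K)\setminus F(K)$, subject to
$$\sum_{i:h_i>0}\big(f_i+\beta_i+h_i\,c(i,o)\big)\le\Lambda^3b.$$
Let $H$ be the largest total load of a helper vector. A set $T\subseteq F(K)$ is

- *modest* if $L(T)\le m$;
- *ample* if $U(T)+H\ge m-w$;
- an *option* if it is modest and ample and $f(T)\le b$.

We now define *candidates* from the bottom of the forest upwards. If a node $K$ has candidates, let $T^+(K)$ be one maximizing $U$, and let $T^-(K)$ be one minimizing $L$. If all children of $K$ have candidates, put
$$P(K)=F(K)\cap\bigcup_{K'\text{ child}}T^+(K'),\qquad Q(K)=F(K)\cap\bigcup_{K'\text{ child}}T^-(K').$$

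A core is **good** if all its children have candidates, $P(K)$ is ample, and $Q(K)$ is modest. The candidates of a core are its options, together with $P(K)$ and $Q(K)$ if it is good. A cap has the single candidate $\emptyset$, and it is good if its child has a candidate.

The set $T^-(K)$ of a core is always modest. By induction, every candidate of $K$ is contained in a union of options of pairwise unrelated cores in the subtree, one option per core. The same holds for the union of the children's sets $T^+$. By Lemma 6.4, such a set $T$ satisfies
$$f(T)\le3b,\qquad L(T)\le2M.\tag{4}$$
In particular, a candidate has at most $8/\delta$ facilities.

The next lemma says that a load between the two extremes is either feasible or lies in a gap at a single core.

**Lemma 6.6.** *Let $K$ have candidates, and let $L(T^-(K))\le\ell\le U(T^+(K))$. We can find one of the following.*

*(i) A set $T\subseteq F(K)$ with $f(T)\le3b$ and $L(T)\le\ell\le U(T)$.*

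*(ii) A core $K'$ in the subtree of $K$, an ample candidate $A'$ and a modest candidate $A''$ of $K'$, and a set $S\subseteq F(K)\setminus F(K')$ with $f(S)\le3b$, such that $T'=A'\cap F(K)$ and $T''=A''\cap F(K)$ satisfy*
$$U(T')<\ell-U(S)<L(T'').$$

*Proof.* For a cap, take $T=\emptyset$. For a core, we build a sequence of subsets of $F(K)$ from $T^-(K)$ to $T^+(K)$. Each step replaces an ample candidate of some core by a modest candidate of that core, both intersected with $F(K)$.

If $K$ is not good, both ends are options, and one step suffices. If $K$ is good, go from $T^-(K)$ to $Q(K)$, then to $P(K)$, then to $T^+(K)$. The first transition is trivial or starts at an ample set. The last is trivial or ends at a modest set. For the middle one, run through the children's sequences one child at a time, and intersect with $F(K)$. Every set obtained satisfies (4).

Take the first set in the sequence with $U\ge\ell$. If it has $L\le\ell$, we get (i). Otherwise it has a predecessor, and that step satisfies $U(S\cup T')<\ell<L(S\cup T'')$. This gives (ii). □

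A node is **forced** if it or one of its ancestors is not good. Every maximal forced node has candidates. Otherwise its parent would not be good, and the core at $b_{\max}$, which has no parent, has an option by Lemma 6.9 below.

A facility is *inherited* if it lies in $T^+(K')$ for some core $K'$ and leaves at the parent of $K'$. Let $G(K)$ be the set of inherited facilities that leave at $K$ or below it.

**The instance $I_U$.** This CFL instance has the clients $\mathcal C$ and three kinds of facilities.

- For each maximal forced node $K$, a free facility at $o$ with capacity $U(T^+(K))+U(G(K))$.
- For each unforced node $K$, a facility at $o$ with cost $b$ and capacity $U(T^+(K))-U(P(K))$.
- For each non-inherited $i$ with $\beta_i<\infty$, a *copy* of $i$ with cost $f_i+\beta_i$ and capacity $U_i$.

**The instance $I_L$.** This CFL instance has $L(T^-(K))$ unit demands at the center of each maximal forced node $K$. It has two kinds of facilities.

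- For each client of $\mathcal C$, a free facility of capacity $1$ at its location.
- For each unforced node $K$, a facility at $o$ with cost $b$ and capacity $\sum_{K'\text{ child}}L(T^-(K'))-L(T^-(K))$.

All capacities are nonnegative, because unforced nodes are good. If $K$ is unforced or maximal forced, the sums over its subtree telescope:
$$\begin{aligned}\text{capacity of the node facilities in }I_U&=U(T^+(K))+U(G(K)),\\ \text{demand minus capacity of the node facilities in }I_L&=L(T^-(K)).\end{aligned}\tag{5}$$
By Lemma 6.4(b), the demand in this subtree is at most $2M$.

### 6.3 Combining solutions $S_U$ and $S_L$

Let $S_U$ and $S_L$ be the solutions to $I_U$ and $I_L$ given by Theorem 2.1. Let $\mathcal D$ consist of the following nodes and all their descendants:

- the forced nodes;
- the nodes opened by $S_U$ or $S_L$;
- for each copy opened by $S_U$, the node at which that facility leaves, if there is one.

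Put $\Phi=Cost(S_U)+Cost(S_L)+\sum_{K\in\mathcal D}b_K$.

We first build a **relaxed solution**. It consists of disjoint *groups* $g\subseteq\mathcal F$ with locations $o_g$, and an assignment of the clients to the groups, with loads $\ell_g$. Each group comes with two load vectors $u_g^-$ and $u_g^+$, with entries in $\{0\}\cup[L_i,U_i]$. Their totals satisfy $\ell_g^-\le\ell_g\le\ell_g^+$. If the *width* $w_g=\ell_g^+-\ell_g^-$ is positive, the group also has a radius $R_g$ with
$$n(o_g,R_g)\ge\ell_g^++w_g/\delta.\tag{6}$$
A vector $u$ costs $\sum_{i:u_i>0}(f_i+u_ic(i,o_g))$. The relaxed solution pays for assigning the clients to the locations, for all the vectors, and for $\sum_gw_gR_g$.

**Lemma 6.7.** *After waiving some facilities, we can construct a relaxed solution of cost $O_\epsilon(\Phi)$.*

*Proof.* In this proof, $K$ ranges over the maximal nodes of $\mathcal D$. Waive the facilities whose copies are open, and those in the sets $G(K)$. They lie outside the sets $F(K)$, which are pairwise disjoint. By (2) and (4), their total price is $O_\epsilon(\Phi)$.

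*Step 1: Assigning clients.* In $S_U$, redirect to $o_K$ all clients of the node facilities in the subtree of $K$. By (5), at most $U(T^+(K))+U(G(K))$ clients arrive. Observation 6.5 bounds the cost.

In $S_L$, move the demands and node facilities of the subtree to $o_K$. This costs $O(M_Kr_K/\delta)=O(b_K/\delta)$. View the assignment as a flow from facilities to demands. The net inflow at $K$ is at least $L(T^-(K))$, and the only sources are the original clients. A path decomposition therefore *reserves* $L(T^-(K))$ clients for each $K$, with no client reserved twice and no increase in cost.

Start from the redirected assignment of $S_U$. While some $K$ has fewer than $L(T^-(K))$ clients, move one of its reserved clients to it. Each client moves at most once, and no capacity is exceeded.

Now put any load above $U(T^+(K))$ on $G(K)$, and apply Lemma 6.6 to the remaining load $\ell$. In case (i), distribute it feasibly on $T$. In case (ii), fill $S$ to capacity and leave the other $\ell'=\ell-U(S)$ clients at the center of $K'$. We then call $K'$ a *hub*. There is at most one hub per $K$, so hubs are pairwise unrelated. By Observation 6.5, the cost so far is $O_\epsilon(\Phi)$.

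*Step 2: Separating the hubs.* Scan the hubs by decreasing budget. Keep a hub if its zone misses the zones already kept. Otherwise attach it to a kept hub whose zone it meets.

Fix a kept hub $K'$, and let $W$ be the union of the sets $T''$ of the hubs attached to it. By Lemma 6.2(a), $W\subseteq B(o',R'/2)$. No $i\in W$ belongs to $F(K')$, and $\alpha_i\le b'$, so $\beta_i\le5b'$.

Put the load of each attached hub on its own set $T''$, within the capacities. Then redistribute all this load through $o'$, filling the facilities of $W$ to capacity in order of distance from $o'$. The redistribution does not increase $\sum_i\mathrm{load}(i)\,c(i,o')$. By Observation 6.5, the new assignment cost is $O(b')$ plus a constant times the old one. At most one facility is partly filled, and we waive it.

*Step 3: Forming groups.* For each kept hub $K'$, take a maximum helper vector $h$. Extend it by $h_i=\min(U_i,M')$ for $i\in A'\setminus T'$. There are at most $8/\delta$ such facilities, and each has $\beta_i\le5b_K$, where $K$ is the maximal node above $K'$. Since $A'$ is ample,
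$$U(T')+\textstyle\sum_ih_i\ge m'-w'.$$

Waive the support of $h$. Form a group at $o'$ from this support together with $T'\cup T''$. These groups are disjoint because their zones are. Let $\lambda$ be the vector of current loads on the support of $h$. The group receives the load $\ell_g=\ell'+\sum_i\lambda_i$. There are three cases.

1. If $\ell_g\ge L(T'')$, fill $T''$ to its lower bounds and put the rest on a scaled-down copy of $\lambda$. The width is zero.
2. If $\ell_g\le U(T')+\sum_ih_i$, fill $T'$ to capacity and put the rest on a scaled-down copy of $h$. The width is again zero.
3. Otherwise, let $u^-$ consist of $h$ and the capacities of $T'$, and let $u^+$ consist of the lower bounds of $T''$. Since $L(T'')\le m'$, the width is at most $w'$. By (3), the radius $R'$ satisfies (6), and $w'R'\le b'$.

The helper budget, (4) and Observation 6.5 bound the total cost of these groups by $O_\epsilon(\Phi)$. Every other loaded facility already has a feasible load and becomes a singleton group of width zero. □

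### 6.4 Repairing a relaxed solution

This is where we use the assumption $U_i\ge(1+\epsilon)L_i$.

**Lemma 6.8.** *A relaxed solution of cost $x$ can be turned into a feasible solution of cost $O(x)$.*

*Proof.* A group is *pending* until its load equals $\ell_g^-$ or $\ell_g^+$. It then becomes *settled* and adopts the corresponding vector $u$. From then on, each of its open facilities may vary its load within
$$\big[\max(L_i,u_i/(1+\epsilon)),\ \min(U_i,(1+\epsilon)u_i)\big].$$
This at most doubles the cost of $u$. The endpoints have ratio at least $1+\epsilon$. So the room of a settled group to grow, plus its room to shrink, is always at least $\epsilon/2$ times its load.

Take each $R_g$ to be minimal subject to (6). Let $d_0$ be the smallest positive distance. We process the scales $s=0,d_0,50d_0,50^2d_0,\dots$. A pending group is *active* at scale $s$ if $R_g\le s$.

At scale $s$, scan the active groups by decreasing width. A group becomes a *leader* if no earlier leader is within $20s$. The *ball* of a leader consists of all groups within $10s$ of it, so the balls are disjoint.

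A leader is its own *member*. Any other active group becomes a member of the leader whose ball contains it, provided that leader was scanned earlier. Otherwise it becomes a member of any earlier leader within $20s$.

The leaders take turns in *reverse* scan order. The participants in a turn are the groups in the leader's ball and those members that are still pending. A turn has three steps.

1. While two members are pending, shift load between them until one settles.
2. If a member $g$ remains pending, take the other pending groups of the ball one at a time. Move load from each to $g$ until it or $g$ settles. Stop if $g$ settles.
3. If $g$ is still pending, all other participants are settled. If they carry load at least $2w_g/\epsilon$, their total room is at least $w_g$. They can then supply $\ell_g^+-\ell_g$ or absorb $\ell_g-\ell_g^-$, and we settle $g$ accordingly. Otherwise $g$ *survives* this scale.

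If a group lies in the ball of one leader and is a member of another, the ball's turn comes first. This has two consequences. A ball is untouched before its own turn. Also, a group that gains load in a turn takes part in no later turn of that scale.

Hence a unit of load is displaced by at most $40s$ during scale $s$. Its total displacement before scale $s$ is at most $40s/49\le s$.

Call a unit *far* if its initial assignment distance exceeds $s$. We claim that if $g$ survives the turn of leader $a$, then at least $w_g$ far units belong to clients within $4s$ of $o_a$. Note that $w_g\le w_a$, and that the other participants finish with load less than $w_g/(4\delta)$.

- Suppose $c(o_g,o_a)\le3s$. The units of $B(o_g,s)$ that are not far begin the turn in the ball of $a$. The participants carry less than $\ell_g^++w_g/(4\delta)$ in total. Inequality (6) for $g$ gives the claim.
- Suppose $c(o_g,o_a)>3s$. The units of $B(o_a,s)$ that are not far begin the turn in participants other than $g$. These participants then carry less than $w_g/(4\delta)+w_g$. Inequality (6) for $a$ gives the claim.

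In particular, no group survives once $s\ge\Delta$.

It remains to bound the cost. The move that settles a group $g$ at scale $s$ shifts at most $w_g$ units, so it costs at most $40sw_g$. Either $s\le50R_g$, or $g$ survived the previous scale. In the second case, charge $40s$ to each of $w_g$ units given by the claim at that scale. Different leaders charge disjoint sets of clients. A unit with initial distance $d$ is far only at scales below $d$, so its total charge is $O(d)$. □

**Algorithm 1: Constructing a solution to $I$**

1. Build the forest and the sets $T^+$ and $T^-$.
2. Solve $I_U$ and $I_L$ by Theorem 2.1.
3. Build a relaxed solution by Lemma 6.7.
4. Apply Lemma 6.8 in the instance with the waived facilities.
5. Restore the original bounds and costs, and make each loaded facility a singleton group. If its load is below $L_i$, give it $u^-=0$, $u^+=L_i$ and radius $\rho_i$. Otherwise give it width zero. Apply Lemma 6.8 again.
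6. Compute a minimum cost integral assignment to the open facilities.

### 6.5 Analysis

It remains to compare $\Phi$ with $OPT$. Fix an optimal solution $(\mathcal F^*,\sigma)$, with loads $\ell_i^*>0$ and distances $d_j=c(j,\sigma(j))$. Let $\mu_i$ be the least radius around $i\in\mathcal F^*$ that contains half of its clients. Give client $j$, with $i=\sigma(j)$, the share
$$\pi_j=d_j+\mu_i+f_i/\ell_i^*.$$
At least half of the clients of $i$ pay $\mu_i$ or more, so $\sum_j\pi_j\le3\,OPT$.

A core is **expensive** if $b\le\Gamma b_{\min}$, or if the clients $j$ with $j\in Z(K)$ or $\sigma(j)\in Z(K)$ have total share greater than $\eta b/\Gamma$. Otherwise it is **cheap**. The core at $b_{\max}$ is cheap.

**Lemma 6.9.**

*(a) The expensive cores have total budget $O_\epsilon(OPT)$.*

*(b) Let $i\in\mathcal F^*$. If $i$ lies in a core, its lowest core is expensive. Otherwise $\beta_i\le5\Gamma(\alpha_i/\eta+b_{\min})$.*

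*(c) If $K$ is cheap, then $\mathcal F^*\cap F(K)$ is an option. If its children are also cheap, then $K$ is good.*

*Proof.* (a) There are at most $|\mathcal F|$ cores per budget, so those with $b\le\Gamma b_{\min}$ contribute at most $2\Gamma\,OPT$. Among the others, greedily select cores with disjoint zones in order of decreasing budget. Each share is counted at most twice, so the selected budgets sum to at most $6\Gamma\,OPT/\eta$. Lemma 6.2(b) accounts for the rest.

(b) Let $b$ be the least budget with $b\ge\alpha_i$. If $i$ lies in no core, Lemma 6.3 gives $\beta_i\le5\Gamma b$. Otherwise the same lemma shows that its lowest core has budget at most $\Gamma b$. That core is expensive, because either $b=b_{\min}$ or the clients of $i$ pay at least $\alpha_i>\eta b$.

(c) The optimal facilities in $Z(K)$ have total opening and connection cost at most $\eta b$.

*Modesty.* Consider the clients of the optimal facilities within $48r/\delta$ of $o$. Those closer than $\Lambda r$ to $o$ have total distance at most $\eta b$ from it, by concentration. The others satisfy $c(j,o)\le2d_j$. The total is at most $3\eta b$, so
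$$\text{the optimal facilities in }B(o,48r/\delta)\text{ have total load at most }m.\tag{7}$$

*Ampleness.* Let $X$ be the set of clients $j\in B(o,R/40)$ with $\pi_j\le R/40$. Two applications of Markov's inequality give
$$|X|\ge m-120\eta b/R-40\eta b/R\ge m-w.$$
Let $Y$ be the set of facilities outside $F(K)$ that serve clients of $X$. Each $i\in Y$ lies in $Z(K)$, and at least half of its clients are local. Hence
$$\sum_{i\in Y}\ell_i^*\le2M,\qquad\sum_{i\in Y}\ell_i^*c(i,o)\le2(b+\eta b)\le4b.$$

Each $i\in Y$ has $\alpha_i\le b$ but is not alive, so $\beta_i\le5b$. At most $8/\delta$ of them have $L_i>\delta M/4$. By (1), the others have $\sum\beta_i\le8b$. So the optimal loads on $Y$ form a helper vector of cost at most $53b/\delta$. Thus $\mathcal F^*\cap F(K)$ is ample, and it is an option.

*Goodness.* Suppose the children are cheap. Each child $K'$ then has the option $\mathcal F^*\cap F(K')$. By (7) and Lemma 6.4(a),
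$$L(Q(K))\le\sum_{K'}L(\mathcal F^*\cap F(K'))\le m.$$

Put $E=\bigcup_{K'}T^+(K')\setminus F(K)$. Then
$$U(P(K))+U(E)\ge\sum_{K'}U(\mathcal F^*\cap F(K')).$$
By (b), every facility of $\mathcal F^*\cap F(K)$ lies in a child. So the right-hand side covers all clients of $X$ except those served by $Y\setminus\bigcup_{K'}F(K')$.

Use the optimal loads on this last set, and the loads $\min(U_i,M)$ on $E$. Each $i\in E$ has $L_i>\delta^2M/32$, so (4) gives $|E|\le64/\delta^2$ and $f(E)\le3b$. Each also has $\beta_i\le5b$ and lies within $48r/\delta$ of $o$. The vector therefore costs at most $\Lambda^3b$ and is a helper vector. Since $M\ge m$, it shows that $P(K)$ is ample. □

Let $\mathcal D^*$ consist of the parents of expensive cores and all their descendants. By (2) and Lemmas 6.4 and 6.9(a), its total budget is $O_\epsilon(OPT)$. By Lemma 6.9(c), it contains all forced nodes. Each maximal node $K$ of $\mathcal D^*$ is a cheap core or a cap, so
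$$L(T^-(K))\le L(\mathcal F^*\cap F(K)),\qquad U(T^+(K))\ge U(\mathcal F^*\cap F(K)).\tag{8}$$

**Lemma 6.10.** *Both $I_L$ and $I_U$ have feasible solutions of cost $O_\epsilon(OPT)$.*

*Proof.* In both instances, open the facilities of all nodes in $\mathcal D^*$. Let $K$ range over the maximal nodes of $\mathcal D^*$.

In $I_L$, serve the demands in the subtree of $K$ from the node facilities of that subtree, as far as possible. By (5), $L(T^-(K))$ demands remain. By (8), they can be served by distinct clients that $\sigma$ assigns to $F(K)$. The cost is that of these clients under $\sigma$, plus $O(b_K/\delta)$.

In $I_U$, take the clients that $\sigma$ assigns to $F(K)\cup G(K)$, and send them to the node facilities in the subtree of $K$. The capacity suffices by (5) and (8), and Observation 6.5 bounds the cost.

By Lemma 6.9(b), every remaining $i\in\mathcal F^*$ either lies in no core, or leaves at a node of $\mathcal D^*$ without being inherited. So it has a copy, which we open and give the clients of $i$. We must bound the sum of the $\beta_i$ over these copies.

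For facilities in no core, Lemma 6.9(b) suffices, since $\sum_{i\in\mathcal F^*}\alpha_i\le OPT$ and $|\mathcal F|b_{\min}\le OPT$.

Otherwise let $K'\in\mathcal D^*$ be the highest core containing $i$, so that $\beta_i\le5\Gamma b'$ by (2). At most $8/\delta$ optimal facilities of $F(K')$ have half of their clients local for $K'$. We charge these to $b'$. Each of the others has connection cost at least $(\delta M'/8)(R'/2)\ge b'$, and we charge it to that cost. □

*Proof of Theorem 3.1.* By Lemma 6.10 and Theorem 2.1, $Cost(S_U)+Cost(S_L)=O_\epsilon(OPT)$.

We next bound the total budget of $\mathcal D$. The forced nodes lie in $\mathcal D^*$. An opened unforced node has paid its budget. An opened copy of $i$ has paid $\beta_i$, and by (2) it adds a node of budget at most $\Gamma\beta_i/5$. Taking descendants costs a factor of $3$. Hence $\Phi=O_\epsilon(OPT)$.

By Lemmas 6.7 and 6.8, line 4 of Algorithm 1 returns a solution of cost $O_\epsilon(OPT)$. This cost includes $\beta_i$ for every waived facility that is open. In line 5, the definition of $\rho_i$ gives (6), and $w_gR_g=\beta_i$. So line 5 starts from a relaxed solution of cost $O_\epsilon(OPT)$, and its output satisfies all the original bounds.

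The number of budgets is polynomial in the input size and $1/\epsilon$, and there are at most $|\mathcal F|$ cores per budget. Maximum helper vectors and extreme options are found by knapsack dynamic programs over polynomially bounded integer loads. The sequence in Lemma 6.6 has at most two steps per core. Lemma 6.8 uses polynomially many scales, and each of its moves settles a group. The running time is therefore polynomial. □

## 7 Conclusion and Future Work

Facility location with general lower and upper bounds has a constant factor approximation without violation, as soon as every interval has constant relative width. The problem reduces to two independent instances of capacitated facility location.

Three questions remain open. The first is whether a constant factor is possible when the bounds are non-uniform and $L_i=U_i$. The second is whether the dependence on $1/\epsilon$ can be made polynomial. Our constant is very large, and its exponential part comes only from Lemma 6.3. The third is whether Corollary 3.3 can be achieved with exactly $k$ facilities. The case $L\equiv0$ of that question is capacitated $k$-median.

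## References

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. In *WAOA*, 2012.

Anonymous. EL-Clustering: Clustering with equitable load constraints. Manuscript under review.

M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *ESA*, 2012.

H. Dai and S. Li. Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.

H. G. Demirci and S. Li. Constant approximation for capacitated $k$-median with $(1+\epsilon)$-capacity violation. In *ICALP*, 2016.

H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. In *WADS*, 2017.

Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. In *SWAT*, 2016.

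S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. In *FOCS*, 2000.

N. Gupta, S. Grover, and R. Dabas. Respecting lower bounds in uniform lower and upper bounded facility location problem. In *COCOON*, 2021.

N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.

D. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *FOCS*, 2000.

S. Li. On facility location with general lower bounds. In *SODA*, 2019.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian J. Mathematics*, 1958.

C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *ICALP*, 2018.

Z. Svitkina. Lower-bounded facility location. *ACM Transactions on Algorithms*, 2010.
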